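# The critical sensing radius for continuification control of large noisy swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We investigate how far the agents of a large swarm must see in order to execute a density feedback that was designed for unlimited sensing. We consider $N$ agents on the $n$-dimensional torus, with bounded inputs, independent Brownian noise, an unknown Lipschitz disturbance, and an unknown bounded interaction kernel of mild regularity. Each agent measures exactly its own position and those of the agents within distance $\Delta$. No messages are exchanged. If $\Delta=N^{-\gamma}$ with $\gamma<1/(n+2)$, then every bounded, uniformly continuous feedback is reproduced as $N\to\infty$ by a memoryless local law, from every initial configuration and after an arbitrarily short transient. The agents achieve this by writing signals into small ripples of their own density. If $\gamma>1/(n+2)$, no continuous time-invariant feedback that depends on the density can be reproduced for all the agents at once by a common memoryless local law. For a fixed radius, smooth non-local feedbacks, smooth disturbances and kernels with suitable Fourier decay, the best worst-case input error has order exactly $N^{-1/3}$, and memory does not improve it.

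## I. Introduction

Continuification control [1], [2] designs a feedback for the density of a multiagent system and then samples the resulting velocity field at the positions of the agents. The field at one point generally depends on the density everywhere. Real agents only perceive their surroundings, so one must ask which macroscopic designs they can execute.

Maffettone, Porfiri and di Bernardo [3] raised this question for agents on a ring. They truncated the kernel in their control action at a sensing radius $\Delta$, and proved that a large gain preserves local convergence of the continuum model. They also treated disturbances and kernel mismatch; see [4] for higher dimensions. Their analysis concerns one law and infinitely many agents. Moreover, the velocity is still recovered by integrating the control action along the ring, which is a non-local operation.

Later work has followed three routes. Di Lorenzo et al. [5] reconstruct the density by consensus, using memory and a communication network. Emerick et al. [6] restrict the design to differential operators, and introduce communicated controller states to describe distributed versions of centralized laws. Kalise et al. [7] prove long-time guarantees for finitely many noisy agents, to which empirical moments are broadcast. The review [8] names the certification of the passage between agents and densities at finite $N$ as the leading open challenge.

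Here we show that, for noisy agents, neither communication nor memory nor a redesign is needed, and we determine how much sensing is.

1. Above the radius $N^{-1/(n+2)}$, memoryless local laws reproduce every bounded, uniformly continuous feedback (Theorem 1).
2. Below it, among continuous time-invariant feedbacks, they can reproduce for all the agents only those that ignore the density (Theorem 2). This holds even when each agent sees a growing number of neighbours.
3. At a fixed radius, and under smoothness assumptions, the optimal input error in the presence of unknown disturbances has order $N^{-1/3}$ (Theorems 3 and 4).

In the first two items, "above" and "below" mean by a power of $N$.

That control actions can carry information is classical [9], [10], and robots that encode bits in their movements appear in [11]. Non-local drifts have been approximated by local equations with auxiliary chemical fields [12]. In our setting there is no auxiliary field, and the agents are anonymous and memoryless, so the density must store the signals while it is being controlled. The scale $N^{-1/(n+2)}$ is known as a sufficient condition in the theory of moderate interactions [13]. To our knowledge, it has not been identified as a threshold for limited sensing.

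Section II collects three probabilistic estimates, and Section III states the problem. Section IV describes the signalling mechanism. The critical radius is established in Section V, and the rate $N^{-1/3}$ in Section VI.

## II. Mathematical preliminaries

Let $\mathcal S=(\mathbb R/2\pi\mathbb Z)^n$, so that $n=1$ is the ring. We write $B_r(x)$ for open balls, $\mathcal P$ for the probability measures on $\mathcal S$, $\mathcal W$ for the 1-Wasserstein distance, and $\langle g,\mu\rangle=\int g\,\mathrm d\mu$. Given $D>0$, the heat semigroup $P_s=e^{Ds\nabla^2}$ has kernel $\Gamma_s$. For a random variable, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

In this section the agents obey

$$\mathrm dx_i=v_i\,\mathrm dt+\sqrt{2D}\,\mathrm dW_i,\qquad \mu_t=\frac1N\sum_{i=1}^N\delta_{x_i(t)}.\tag{1}$$

The $W_i$ are independent Brownian motions. The drifts $v_i$ are arbitrary progressively measurable processes with $|v_i|\le\bar v$. We fix any $t_0>0$. Constants $c,C$ may depend on $t_0$ and on the other fixed data, but not on $N$, on time, or on the initial configuration.

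**Definition 1 (Domination).** We write $X\prec Y$, with $Y$ deterministic, if $\|X\|_p\le C_{p,\eta}N^\eta Y$ for all $p\ge2$ and $\eta>0$. An event has *overwhelming probability* if its complement has probability $O(N^{-K})$ for every $K$.

By Markov's inequality, $X\prec Y$ implies $|X|\le N^\eta Y$ with overwhelming probability, for each $\eta>0$.

**Lemma 1 (Head counts).** *Let $g:\mathcal S\to[0,1]$ be Borel, $I=\int g>0$ and $t\ge t_0$. For every $r>1$ there is $c>0$ such that*

$$\mathbb P\big(\langle g,\mu_t\rangle\le cI^r\big)\le e^{-cNI^r}.\tag{2}$$

*Moreover, for every bounded Borel $g\ge0$,*

$$\langle g,\mu_t\rangle\prec\|g\|_{L^1}+\|g\|_\infty/N.\tag{3}$$

*Proof.* For $r>0$ with $r\ne1$, put $h=P_{t-s}(g^{1/r})$ and $V=e^{-\beta(t-s)}h^r$, where $\beta=r\bar v^2/(4D(r-1))$. We have

$$(\partial_s+v\cdot\nabla+D\nabla^2)h^r=rh^{r-2}\big[D(r-1)|\nabla h|^2+h\,v\cdot\nabla h\big].$$

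Completing the square shows that $V_i=V(x_i(s),s)$ has nonnegative drift if $r>1$, and nonpositive drift if $r<1$. At $s=t-t_0$ we have $V\ge cI^r$ in the first case and $V\le CI^r$ in the second.

The $V_i$ have zero cross-variations. Hence $\prod_i(1-V_i/2)$ and $\prod_i(1+2V_i)$ are supermartingales in the respective cases. Since $e^{-g}\le1-g/2$ and $e^g\le1+2g$,

$$\mathbb Ee^{-N\langle g,\mu_t\rangle}\le e^{-cNI^r}\quad(r>1),\qquad \mathbb Ee^{N\langle g,\mu_t\rangle}\le e^{CNI^r}\quad(r<1).$$

We argued for continuous $g$. The general case follows by approximation, since the positions have a joint density. The first bound gives (2). The second gives $\|\langle g,\mu_t\rangle\|_p\le C(I^r+1/N)$, and (3) follows from $I^r\le N^{1-r}(I+1/N)$. ∎

For smooth $g$ and $0<\tau\le t$, Itô's formula gives

$$\langle g,\mu_t\rangle=\langle P_\tau g,\mu_{t-\tau}\rangle+\frac1N\sum_i\int_{t-\tau}^t\nabla P_{t-s}g(x_i)\cdot\big(v_i\,\mathrm ds+\sqrt{2D}\,\mathrm dW_i\big).\tag{4}$$

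**Lemma 2 (Local regularity).** *Let $g=\nabla\cdot\Phi$, where $\Phi$ is smooth and $\|\Phi\|_{C^2}\le N^K$ for a fixed $K$. For $t\ge t_0$,*

$$|\langle g,\mu_t\rangle|\prec\|\Phi\|_{L^1}+N^{-1/2}\|g\|_{L^2}+N^{-1}\big(1+\|\Phi\|_\infty+\|g\|_\infty\big).\tag{5}$$

*In particular, for $N^{-1/n}\le h\le1$ and $x\in\mathcal S$,*

$$|\nabla P_{h^2}\mu_t(x)|\prec1+(Nh^{n+2})^{-1/2}.\tag{6}$$

*Proof.* Use (4) with $\tau=\min(t_0,1)/2$. The first term is at most $C\|\Phi\|_{L^1}$. The times with $t-s<N^{-2K-1}$ contribute $\prec1/N$. For the other times, apply (3) and the heat kernel bounds

$$\|\nabla P_sg\|_{L^r}\le\frac{C\|\Phi\|_{L^r}}{s}\ \ (r=1,\infty),\qquad \|\nabla P_sg\|_\infty^2\le\frac{C\|g\|_\infty^2}{s},\qquad 2D\int_0^\infty\|\nabla P_sg\|_{L^2}^2\,\mathrm ds\le\|g\|_{L^2}^2 .$$

The drift term is then $\prec\|\Phi\|_{L^1}+\|\Phi\|_\infty/N$. The quadratic variation of the martingale is $\prec\|g\|_{L^2}^2/N+\|g\|_\infty^2/N^2$. The Burkholder–Davis–Gundy inequality gives (5). For (6), take $\Phi$ equal to $\Gamma_{h^2}(x-\cdot)$ times a coordinate vector. ∎

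The next estimate is of a known type. Its proof follows the Parseval method of [14] and the complex Gaussian representation used in [15].

**Lemma 3 (Poisson approximation).** *Let $X_1,\dots,X_N$ be independent, with densities $0<p_i\le\bar p$, and let $A\subset\mathcal S$ satisfy $\theta:=\bar p|A|\le1/2$. The set of those $X_i$ that lie in $A$ is within total variation $\sqrt\theta$ of the Poisson process on $A$ with intensity $\lambda=\sum_ip_i$.*

*Proof.* Let $L$ be the density of the first law with respect to the second. It is bounded. Taking expectation under the Poisson law, with $x$ running over the points of the process,

$$\Psi(g):=\mathbb E\Big[L\,e^{-\int_Ag\lambda}\prod_x(1+g(x))\Big]=\prod_i(1+\zeta_i)e^{-\zeta_i},\qquad\zeta_i=\int_Agp_i .$$

Thus $\Psi$ is an entire function $\sum_\alpha c_\alpha z^\alpha$ of the coordinates $z$ of $g$ along an orthonormal basis of $\operatorname{span}\{p_i/\lambda\}\subset L^2(A,\lambda)$. The Fock space isometry [16, Ch. 18] gives $\mathbb EL^2=\sum_\alpha\alpha!\,|c_\alpha|^2$. This is the mean of $|\Psi|^2$ when $z$ is a standard complex Gaussian vector.

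In that case $(\zeta_i)$ is complex Gaussian, and its covariance $\Sigma$ has trace $\sum_i\int_Ap_i^2/\lambda\le\theta$. Since $|(1+\zeta)e^{-\zeta}|^2\le e^{|\zeta|^2}$, we get $\mathbb EL^2\le\det(\mathrm{Id}-\Sigma)^{-1}\le(1-\theta)^{-1}$. The total variation is at most $\frac12(\mathbb EL^2-1)^{1/2}$. ∎

## III. Continuification control

We consider (1) with

$$v_i=(f*\mu_t)(x_i)+d(x_i,t)+u_i.\tag{7}$$

Here $f$ is the interaction kernel, $d$ is a deterministic disturbance that is measurable in time, and $u_i$ is the input. This is the model of [3] in dimension $n$, with unit total mass and with noise. The noise may be arbitrarily weak, but it is fixed as $N\to\infty$. All our closed loops have bounded measurable drifts, so they have unique weak solutions by Girsanov's theorem.

**Assumption 1.** For a constant $\Lambda$, we have $|f|,|d|,|\nabla d|\le\Lambda$. Moreover, the oscillation $o_r(z)=\operatorname{diam}f(B_r(z))$ satisfies $\int o_r\le\Lambda\sqrt r$ for $0<r\le1$.

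Jumps are allowed. On the ring, every kernel of bounded variation qualifies, including the Morse kernel of [3].

**Definition 2 (Nominal law).** A *nominal law* is a bounded Borel map $F:\mathcal S\times\mathcal P\times[0,\infty)\to\mathbb R^n$ such that

$$|F(x,\mu,t)-F(x',\mu',t)|\le\varpi\big(|x-x'|+\mathcal W(\mu,\mu')\big),$$

where $\varpi$ is nondecreasing and $\varpi(0^+)=0$.

With unlimited sensing one would apply $u_i=F(x_i,\mu_t,t)$. In [2], [3], this field is a solution $U$ of

$$[\rho U]_x=-K_{\mathrm p}e+[e\,(\tilde f*\rho^{\mathrm d})]_x+[\rho\,(\tilde f*e)]_x,\qquad e=\rho^{\mathrm d}-\rho,\tag{8}$$

where $\rho^{\mathrm d}$ is the desired density and $\tilde f$ is the designer's model of $f$. Suppose that $\rho$ is estimated by convolving $\mu$ with a fixed smooth positive kernel, and that each spatial derivative of $\rho^{\mathrm d}$ is bounded uniformly in time. Then (8) defines a nominal law for every gain $K_{\mathrm p}$. The moment feedback of [7] is another example.

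**Definition 3 (Local law).** A Borel map $G(x,\mu,t)$ is a *static $\Delta$-local law* if it depends on $\mu$ only through its restriction to the closed ball of radius $\Delta$ about $x$. Every agent applies $u_i=G(x_i,\mu_t,t)$.

A local law cannot approximate a non-local one on all of $\mathcal P$. We ask instead that $G$ be close to $F$ along the trajectories that $G$ itself generates.

## IV. Signalling through the density

Fix a nonzero smooth function $\chi_0$ with values in $[0,1]$ and compact support in the unit ball. A *channel* consists of a ball $B_\varrho(z)$, an integer frequency $\omega\ge1$, an amplitude $\varepsilon\le1$, and a reference mass $m>0$. Put

$$\chi(x)=\chi_0\big((x-z)/\varrho\big),\qquad E(x)=e^{\mathrm i\omega\,\mathbf e_1\cdot x},\qquad\psi=\chi E .$$

The channel is read and written through

$$y(\mu)=\frac{2D\omega}{\varepsilon m}\langle\psi,\mu\rangle,\qquad w=\frac{\varepsilon m}{\max\{m,\langle\chi^2,\mu\rangle\}}\,\chi\operatorname{Im}(\sigma\bar E)\,\mathbf e_1 .\tag{9}$$

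To *write* a symbol $\sigma\in\mathbb C$ with $|\sigma|\le1$, the agents in the ball add the ripple $w$ to their input. Note that $|w|\le\varepsilon$. The next lemma shows that the *reading* $y$ is a low-pass filtered copy of the symbol.

**Lemma 4 (Channel).** *Suppose that the agents in the ball have drift $b+w$, where $b(x,t)$ and $\sigma(t)$ are bounded and progressively measurable. Let $\kappa=D\omega^2$, $p\ge2$ and $0<\tau\le t$. Then*

$$\Big\|y(\mu_t)-\int_0^\tau\kappa e^{-\kappa s}\sigma(t-s)\,\mathrm ds\Big\|_p\le\frac{2D\omega}{\varepsilon m}e^{-\kappa\tau}+C\sup_{[t-\tau,t]}\ \sum_{k=1}^6\|R_k\|_p,\tag{10}$$

*where*

$$R_1=\mathbf 1_{\{\langle\chi^2,\mu\rangle<m\}},\qquad R_2=\frac{\langle\chi^2E^2,\mu\rangle}{m},\qquad R_3=\frac{\langle|\nabla\chi|,\mu\rangle}{m\omega},$$

$$R_4=\frac{\langle(2\mathrm i\omega\partial_1\chi+\nabla^2\chi)E,\mu\rangle}{\varepsilon m\omega},\qquad R_5=\frac{\langle\nabla\psi\cdot b,\mu\rangle}{\varepsilon m\omega},\qquad R_6=\frac{\langle|\nabla\psi|^2,\mu\rangle^{1/2}}{\varepsilon m\sqrt N}.$$

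*Proof.* With $\vartheta=m/\max\{m,\langle\chi^2,\mu\rangle\}$, we compute

$$\nabla^2\psi=-\omega^2\psi+(2\mathrm i\omega\partial_1\chi+\nabla^2\chi)E,\qquad \nabla\psi\cdot w=\tfrac12\varepsilon\omega\vartheta\chi^2(\sigma-\bar\sigma E^2)+E\,\nabla\chi\cdot w .$$

Also, $|\vartheta\langle\chi^2,\mu\rangle/m-1|\le R_1$. Itô's formula therefore gives

$$\mathrm dy=\kappa(\sigma-y+R)\,\mathrm dt+\mathrm dZ,\qquad |R|\le C\sum_{k\le5}|R_k|,$$

where the martingale $Z$ has quadratic variation at most $C\kappa R_6^2\,\mathrm dt$. We conclude by variation of constants, the bound $|y|\le2D\omega/(\varepsilon m)$, and the Burkholder–Davis–Gundy inequality. ∎

A ripple of speed $\varepsilon$ and wavelength $\Delta$ modulates the density by a relative amount of order $\varepsilon\Delta$. A head count at that scale has relative noise $(N\Delta^n)^{-1/2}$. The signal should thus be legible when $N\Delta^{n+2}\gg1$, and the next section confirms this.

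## V. Limited sensing capabilities

### A. Above the critical radius

**Theorem 1 (Every nominal law can be made local).** *Let $0<\gamma<1/(n+2)$ and $\Delta\ge N^{-\gamma}$, and let $F$ be a nominal law. There are $a=a(n,\gamma)>0$ and static $\Delta$-local laws $G_N$, independent of $f$ and $d$, with $|G_N|\le\sup|F|+N^{-a}$ and the following property. For all $t_0,K>0$, the closed loop satisfies*

$$\mathbb P\Big(\sup_{t\in[T,T+1]}\ \sup_{x\in\mathcal S}|G_N(x,\mu_t,t)-F(x,\mu_t,t)|>N^{-a}+\varpi(N^{-a})\Big)\le CN^{-K},$$

*uniformly over $T\ge t_0$, initial configurations, and pairs $(f,d)$ satisfying Assumption 1. If $F$ is time-invariant, so is $G_N$.*

*Proof.* We may assume that $N$ is large. Choose $\delta>0$ with

$$(n+3)\delta\le\gamma,\qquad(n+2)(\gamma+4\delta)+12\delta\le1,$$

and set

$$H=\varepsilon=N^{-\delta},\qquad\varrho=N^{-\gamma-4\delta},\qquad\omega=\lceil N^{3\delta}/\varrho\rceil,\qquad m=N^{-\delta}\varrho^n,\qquad\tau=N^{-2\gamma}.$$

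Then $N\varrho^{n+2}\ge N^{12\delta}$ and $\kappa\tau\ge DN^{14\delta}$.

*Step 1: the law.* Partition $\mathcal S$ into equal cubic *cells* of diameter between $N^{-\gamma}/4$ and $N^{-\gamma}/2$. Take also a coarse partition into cubes $\Omega_q$ of side $2\pi/\lceil N^\delta\rceil$.

For each $q$, choose a *root* cell that meets $\Omega_q$. Let $k_q$ be a smooth probability density supported in that cell, obtained by rescaling $\chi_0$ to its size. Put $\rho_q(\mu)=\langle k_q,\mu\rangle$. Choose a spanning tree of adjacent cells with this root and with depth at most $CN^\gamma$.

Each cell contains one channel for each pair $(q,l)$ with $1\le l\le\lceil H^{-2}\rceil$. There are $O(N^{(n+2)\delta})$ such pairs, so the balls can be taken disjoint. The root of tree $q$ writes $\operatorname{sign}(\rho_q-lH)$ in its channel $(q,l)$. Every other cell writes in its channel $(q,l)$ the sign of $\operatorname{Re}y_{q,l}$, as read in its parent cell.

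From its own readings, each cell forms

$$\hat\rho_q=H\cdot\#\{l:\operatorname{Re}y_{q,l}>0\}.$$

Let $\nu$ be the probability measure whose density is proportional to $\hat\rho_q$ on $\Omega_q$, or the uniform measure if all the $\hat\rho_q$ vanish. In a cell with centre $x_{\mathrm c}$, we define $G_N$ as $F(x_{\mathrm c},\nu,t)$ plus the ripples. An agent only uses its own cell and the adjacent ones, so $G_N$ is $\Delta$-local. Also $|G_N|\le\sup|F|+\varepsilon$, so Section II applies. The estimates below hold at all times $t\ge t_0/4$.

*Step 2: all the channels work.* Let $\zeta$ be supported in the ball of a channel, with derivatives of each order $k\ge0$ bounded by $C_k\varrho^{-k}$. We claim that

$$|\langle\zeta E,\mu_t\rangle|+|\langle\zeta E^2,\mu_t\rangle|\prec\varrho^n/\omega.\tag{11}$$

Indeed, let $\Phi=\mathbf e_1E\sum_{j<k}(-1)^j(\mathrm i\omega)^{-j-1}\partial_1^j\zeta$. Then $\nabla\cdot\Phi=\zeta E+O((\omega\varrho)^{-k})$, and the remainder is $O(1/N)$ for a large fixed $k$. By (5),

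$$|\langle\zeta E,\mu_t\rangle|\prec\varrho^n/\omega+(\varrho^n/N)^{1/2}.$$

The second term is the smaller one, because $\omega^2\le N\varrho^n$. The same argument applies to $E^2$.

By (2) with $r$ close to 1, $R_1=0$ with overwhelming probability. By (3) and (11),

$$|R_2|\prec\frac{N^\delta}{\omega},\qquad R_3\prec\frac{N^\delta}{\omega\varrho},\qquad|R_4|\prec\frac{N^{2\delta}}{\omega\varrho},\qquad R_6\prec\frac{N^{2\delta}\omega\varrho}{(N\varrho^{n+2})^{1/2}}.$$

Each of these bounds is $O(N^{-\delta})$.

In $R_5$ we have $b=f*\mu_t+d+F(x_{\mathrm c},\nu,t)$. By Assumption 1 and (3),

$$\sup_{x\in B_\varrho(z)}|b(x)-b(z)|\le\langle o_\varrho(z-\cdot),\mu_t\rangle+\Lambda\varrho\prec\sqrt\varrho .$$

The bounded vector $b(z)$ multiplies $\langle\nabla\psi/\omega,\mu_t\rangle$, to which (11) applies. Hence $|R_5|\prec N^{2\delta}(1/\omega+\sqrt\varrho)=O(N^{-\delta})$. Lemma 4 now gives

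$$\Big|y(\mu_t)-\int_0^\tau\kappa e^{-\kappa s}\sigma(t-s)\,\mathrm ds\Big|\prec N^{-\delta}.\tag{12}$$

This holds whether or not the symbols being written are correct.

*Step 3: the roots measure the density.* We have $k_q-P_{H^2}k_q=\nabla\cdot\Phi$, with $\Phi=-D\int_0^{H^2}\nabla P_sk_q\,\mathrm ds$ and $\|\Phi\|_{L^1}\le CH$. Since $N^{-1/2}\|k_q\|_{L^2}\le CN^{-\gamma}$, estimate (5) gives $|\rho_q(\mu_t)-\int k_qP_{H^2}\mu_t|\prec H$. Together with (6), this yields

$$|\rho_q(\mu_t)-P_{H^2}\mu_t(x)|\prec H\qquad(x\in\Omega_q).\tag{13}$$

By Itô's formula, $|P_{H^2}(\mu_t-\mu_s)(x)|\prec H^{-n-2}(|t-s|+N^{-1/2})$. Therefore

$$|\rho_q(\mu_t)-\rho_q(\mu_s)|\prec H\qquad\text{whenever }|t-s|=O(N^{-\gamma}).\tag{14}$$

Finally, $\rho_q(\mu_t)\prec1$ by (3).

*Step 4: propagation.* Let $\tau_*=O(N^{-\gamma})$ equal $\tau$ times the largest number of cells on a branch. With overwhelming probability, the following hold throughout $[T-t_0/2,T+1]$, for all channels and all $q$:

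- the left side of (12) is at most $1/4$;
- $\rho_q(\mu_t)\le1/H$, and $|\rho_q(\mu_t)-\rho_q(\mu_s)|\le\sqrt H$ for $|t-s|\le\tau_*$;
- $\sum_q\int_{\Omega_q}|\rho_q(\mu_t)-P_{H^2}\mu_t|\le\sqrt H$.

To see this, take a union bound on a time grid of mesh $N^{-3K'}$, with $K'$ large. With overwhelming probability, no agent moves more than $N^{-K'}$ between grid points. The functions of $\mu$ above are $N^C$-Lipschitz in the positions, and the integral in (12) is $C\kappa$-Lipschitz in $t$. The bounds thus extend to all times.

On this event, fix $t\in[T,T+1]$ and suppose that $|\rho_q(\mu_t)-lH|>\sqrt H$. The root then writes one constant symbol $\pm1$ in channel $(q,l)$ during $[t-\tau_*,t]$. By (12) and induction, $\operatorname{Re}y_{q,l}$ has that sign at depth $j$ during $[t-\tau_*+(j+1)\tau,t]$. Every cell therefore has $|\hat\rho_q-\rho_q(\mu_t)|\le2\sqrt H$.

It follows that $\|\nu-P_{H^2}\mu_t\|_{L^1}\le C\sqrt H$, and so $\mathcal W(\nu,\mu_t)\le C\sqrt H$. Hence $|G_N-F|\le\varepsilon+\varpi(C\sqrt H)$, which proves the claim with $a=\delta/3$. ∎

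The theorem transfers the macroscopic design to the agents.

**Corollary 1 (Recovery of the macroscopic closed loop).** *In Theorem 1, suppose also that $f$ is Lipschitz and $\varpi(r)=Cr$. Let $\rho^s$ solve*

$$\rho_t+\nabla\cdot\big[\rho\,(f*\rho+d+F(\cdot,\rho,t))\big]=D\nabla^2\rho\tag{15}$$

*from the value $\mu_s$ at time $s$. For every $T>0$,*

$$\lim_{N\to\infty}\ \sup_{s\ge t_0}\mathbb E\,\mathcal W\big(\mu_{s+T},\rho^s(s+T)\big)=0 .$$

*In particular, suppose that every solution of (15) is within $\mathcal W$-distance $R$ of $\rho^{\mathrm d}$ a time $T$ after it starts. Then $\limsup_N\sup_{t\ge T+t_0}\mathbb E\,\mathcal W(\mu_t,\rho^{\mathrm d}(t))\le R$.*

*Proof.* We use the coupling of [17]. Let $\bar x_i$ start from $x_i(s)$ and move with the noise $W_i$ and the velocity field of $\rho^s$. Given the past at time $s$, these processes are independent and their laws average to $\rho^s$. The expected distance of their empirical measure from $\rho^s$ therefore tends to zero uniformly. By Theorem 1, $\xi(t)=N^{-1}\sum_i\mathbb E|x_i-\bar x_i|$ satisfies $\xi(t)\le C\int_s^t\xi+o(1)$ on $[s,s+T]$. Gronwall's inequality concludes the proof. ∎

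### B. Below the critical radius

**Theorem 2 (Only open-loop laws survive).** *Let $\gamma>1/(n+2)$ and $\Delta\le N^{-\gamma}$. Let $F(x,\mu)$ be a time-invariant nominal law that is not independent of $\mu$. Fix bounded $f,d$ and a speed limit $\bar u$. There are $c,T>0$ and two sequences of initial configurations with the following property. For every $t\in(0,T]$ and every sequence of static $\Delta$-local laws bounded by $\bar u$, the laws $\mathbb P^1,\mathbb P^2$ of the two closed loops satisfy*

$$\liminf_{N\to\infty}\ \sum_{j=1,2}\mathbb P^j\Big(\max_i|u_i(t)-F(x_i(t),\mu_t)|\ge c\Big)\ge1 .$$

*Proof.* We show that the two swarms look alike near a point where their densities cross.

Enlarging the radius only enlarges the class of laws, so we may assume $\Delta=N^{-\gamma}$ and $\gamma<1/n$. Define $\delta>0$ by $(2n+3)\delta=(n+2)\gamma-1$, and put

$$h=\Delta N^\delta,\qquad r=hN^\delta,\qquad\tau=h^2 .$$

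Then $r\to0$, $Nh^{n+2}\le1$ and $Nr^n\tau=N^{-\delta}$. Fix $0<\eta<\min\{\delta,1-n\gamma\}$.

*Step 1: a crossing point.* By continuity, there are a ball $B_{2r_0}(x_0)$, nonempty open sets $\mathcal U^1,\mathcal U^2\subset\mathcal P$, and $c>0$ such that

$$|F(x,\mu^1)-F(x,\mu^2)|\ge2c\qquad\big(x\in B_{2r_0}(x_0),\ \mu^j\in\mathcal U^j\big).\tag{16}$$

Choose finitely supported $\nu^j\in\mathcal U^j$, each having an atom in $B_{r_0}(x_0)$ that the other lacks. There are then smooth $g_1,g_2\ge0$, supported in that ball, with

$$\langle g_1,\nu^1-\nu^2\rangle>0>\langle g_2,\nu^1-\nu^2\rangle .$$

Run two independent swarms with $\mu_0^j\to\nu^j$. With probability tending to one,

$$\sup_{s\le T}\mathcal W(\mu_s^j,\mu_0^j)\le\bar vT+C\sqrt T .\tag{17}$$

Put $\rho^j=P_\tau\mu^j_{t-\tau}$. If $T$ is small, then with probability tending to one we have $\mu_t^j\in\mathcal U^j$, and the continuous function $\rho^1-\rho^2$ takes both signs in $B_{r_0}(x_0)$. It then vanishes at some point $x_*$ of this ball, which is determined at time $t-\tau$.

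By Lemma 1, (6) and a union bound on a fine spatial grid, with overwhelming probability we have, for all $x$,

$$\rho^j(x)\ge N^{-\eta},\qquad|\nabla\rho^j(x)|\le N^\eta(Nh^{n+2})^{-1/2},\qquad\mu^j_{t-\tau}(B_r(x))\le N^\eta r^n .\tag{18}$$

Condition on the two histories up to time $t-\tau$, assuming (18) and the existence of $x_*$. Let $A=B_{2\Delta}(x_*)$.

*Step 2: each swarm is Poisson in $A$.* With overwhelming probability, no agent that starts outside $B_r(x_*)$ reaches $A$ by time $t$, with or without drift. This is because $r^2/\tau=N^{2\delta}$.

By Girsanov's theorem, the paths of the remaining agents have relative entropy at most

$$N^{1+\eta}r^n\,\frac{\bar v^2\tau}{4D}=O(N^{\eta-\delta})$$

with respect to independent driftless paths. By Pinsker's inequality, the configuration in $A$ at time $t$ is therefore within total variation $o(1)$ of that of driftless agents. Lemma 3 applies to the latter, with $\theta\le C(\Delta/h)^n\to0$. The configuration of swarm $j$ in $A$ is thus within $o(1)$ of a Poisson process with intensity $N\rho^j$.

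*Step 3: the two Poisson processes are close.* Their Hellinger affinity is $e^{-Q/2}$, where $Q=N\int_A(\sqrt{\rho^1}-\sqrt{\rho^2})^2$. By (18) and $\rho^1(x_*)=\rho^2(x_*)$,

$$Q\le CN^{3\eta}\frac{N\Delta^{n+2}}{Nh^{n+2}}=CN^{3\eta-(n+2)\delta}\to0 .$$

Moreover, each process has a point in $B_\Delta(x_*)$ with probability tending to one, since $N^{1-\eta}\Delta^n\to\infty$.

We can therefore couple the two conditional evolutions so that, with probability $1-o(1)$, their configurations in $A$ coincide at time $t$ and contain a point $x\in B_\Delta(x_*)$. The two agents at $x$ apply the same input. By (16), one of them has error at least $c$. ∎

## VI. Spatio-temporal perturbations at a fixed radius

We now fix $\Delta>0$. A disturbance acting far from an agent changes the input that the agent should apply, and the news takes time to arrive. We determine the order of the resulting error.

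Let $\varphi_1,\varphi_2,\dots$ list the functions $\cos(k\cdot x)$ and $\sin(k\cdot x)$, $k\ne0$, in order of nondecreasing $|k|$. Put

$$|\nu|_{-\ell}^2=\sum_qq^{-2\ell}\langle\varphi_q,\nu\rangle^2 .$$

On distributions of zero mass, this norm is equivalent to that of $H^{-n\ell}$.

**Definition 4 (Smooth law).** A nominal law is *smooth* if $F(\cdot,\mu,t)$ is bounded in $C^{n+3}$ uniformly in $(\mu,t)$, and if $\|F(\cdot,\mu,t)-F(\cdot,\nu,t)\|_\infty\le C_\ell|\mu-\nu|_{-\ell}$ for every $\ell\ge1$.

The law (8) is smooth, and so is convolution with any smooth kernel.

**Assumption 2.** We have $|f|\le\Lambda$, $|\hat f(k)|\le\Lambda(1+|k|)^{-n}$ and $\|d(\cdot,t)\|_{C^{n+3}}\le\Lambda$.

On the ring, kernels of bounded variation again qualify.

### A. An achievable rate

The construction below transmits each number through phases on geometrically spaced scales. This idea is borrowed from Kitaev's phase estimation [18].

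**Theorem 3 (Error of order $N^{-1/3}$).** *Fix $\Delta,\Lambda,t_0>0$ and a smooth law $F$. There are static $\Delta$-local laws $G_N$, with $|G_N|\le\sup|F|+N^{-1/3}$, such that*

$$\sup_{t\ge t_0}\Big\|\sup_x|G_N(x,\mu_t,t)-F(x,\mu_t,t)|\Big\|_2\le CN^{-1/3}$$

*for all initial configurations and all $(f,d)$ satisfying Assumption 2.*

*Proof.* Take $N$ large. Put $p=40$, $\varepsilon=N^{-1/3}$ and $J=\lceil\log_2(1/\varepsilon)\rceil$. For $0\le j\le J$, put

$$\lambda_j=2^{-j}/\varepsilon,\qquad\omega_j=\lceil N^{1/6}2^{-j/10}\rceil\ge N^{2/15}/2 .$$

*Step 1: the law.* Choose points $z_1,\dots,z_M$ with $|z_a-z_{a+1}|\le\Delta/4$, and a smooth partition of unity $(\theta_a)$ with $\theta_a$ supported in $B_{\Delta/4}(z_a)$. Add the return path $z_{2M+1-a}=z_a$, and set $\theta_a=0$ for $a>M$.

Each *station* $a\le2M$ has one channel in $B_{\Delta/4}(z_a)$ for each pair $(q,j)$ with $q\le N$ and $j\le J$. This channel has amplitude $\varepsilon$, frequency $\omega_j$ and radius $cq^{-2}(j+1)^{-2}$. The radii are summable, so all the balls can be taken disjoint. The reference mass is $c(\int\chi^2)^2$, with $c$ given by (2) for $r=2$ and times $t\ge t_0/2$.

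Let $\Pi$ be the projection onto the closed unit disc. In channel $(q,j)$, station $a$ writes

$$\sigma_a=\Pi(y_{a-1})\exp\big(\mathrm i\lambda_j\langle\theta_a\varphi_q,\mu\rangle\big),\qquad y_0:=1 .$$

The outward path thus accumulates the phase $\lambda_j\alpha_q$, where $\alpha_q=\langle\varphi_q,\mu\rangle$. The return path distributes it.

A return station decodes its readings $y^{(q,j)}$ by the recursion

$$s_{J+1}=0,\qquad s_j=s_{j+1}+\lambda_j^{-1}\operatorname{Im}\big(\Pi(y^{(q,j)})e^{-\mathrm i\lambda_js_{j+1}}\big),\qquad\hat\alpha_q=s_0 .\tag{19}$$

It sets $\hat\alpha_q=0$ for $q>N$. Identify measures with their sequences of coefficients. Then $\mathcal P$ is a compact convex subset of the Hilbert space with norm $|\cdot|_{-\ell}$, where $\ell$ is chosen in Step 4. Let $\nu_a$ be the projection onto $\mathcal P$ of the sequence decoded at station $2M+1-a$.

We define $G_N$ as $\hat G=\sum_{a\le M}\theta_a(x)F(x,\nu_a,t)$ plus the ripples. This law is $\Delta$-local and obeys the stated bound. Moreover, $\hat G$ is bounded in $C^{n+3}$ for every configuration.

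*Step 2: the carrier frequencies are quiet.* Let $b=f*\mu_t+d+\hat G$, $e_k=e^{\mathrm ik\cdot x}$ and $L=N^{2/15}/64$. We claim that

$$\|\langle e_k,\mu_t\rangle\|_p+\|\langle e_kb,\mu_t\rangle\|_p\le C\varepsilon N^{-1/30}\qquad(|k|\ge16L,\ t\ge t_0/2).\tag{20}$$

First replace $f$ by $f_h=P_hf$, with $h=N^{-8p}$. Assumption 2 gives $\sum_l|\hat f_h(l)|\le C\log N$ and $\|f-f_h\|_{L^2}\le Ch^{1/8}$. For $i\ne i'$, remove the drifts of these two agents on $[t-t_0/8,t]$ by Girsanov's theorem. The Cauchy–Schwarz inequality then gives

$$\mathbb E|(f-f_h)(x_i-x_{i'})|^p\le Ch^{1/8}=CN^{-p}.$$

Including the terms $i=i'$, the replacement changes $\langle e_kb,\mu_t\rangle$ by $O(1/N)$ in $\|\cdot\|_p$.

For $0\le r\le3$, let $t_r=(r+1)t_0/8$ and

$$A_r=\sup\big\{\|\langle e_k,\mu_t\rangle\|_p:\ |k|\ge2^rL,\ t\ge t_r\big\}.$$

Take $|k|\ge2^{r+1}L$ and $t\ge t_r$. The term containing $f_h$ equals $\sum_l\hat f_h(l)\langle e_{-l},\mu_t\rangle\langle e_{k+l},\mu_t\rangle$. In each summand, one of $|l|$ and $|k+l|$ is at least $2^rL$. The Fourier coefficients of $d+\hat G$ have the deterministic bound $C(1+|l|)^{-n-3}$, and we split their sum at $|l|=|k|/2$. Altogether,

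$$\|\langle e_kb,\mu_t\rangle\|_p\le C(A_r\log N+L^{-3}).\tag{21}$$

Now apply (4) with $g=e_k$ and $\tau=t_0/8$. Since the ripples are bounded by $\varepsilon$,

$$A_{r+1}\le e^{-DL^2t_0/8}+\frac CL\big(A_r\log N+L^{-3}+\varepsilon\big)+\frac C{\sqrt N}\le C\Big(\frac{\log N}LA_r+L^{-3}\Big).$$

As $A_0\le1$, we get $A_3\le CL^{-3}\log^3N$. Together with (21) and $L^{-3}=C\varepsilon N^{-1/15}$, this proves (20).

*Step 3: transmission.* For channel $(q,j)$, write $X\lesssim Y$ if $X\le C(q(j+1))^CY$. Suppose that $\|g\|_{C^{n+3}}\lesssim1$. Expand $g$ in Fourier series, and split the series at frequency $\omega_j/2\ge16L$. By (20), the variables $\langle gE,\mu_t\rangle$, $\langle gE^2,\mu_t\rangle$ and $\langle gEb,\mu_t\rangle$ have $p$-norms $\lesssim\varepsilon N^{-1/30}$.

Using also (2) for $R_1$, we obtain, for $t\ge t_0/2$,

$$\sum_{k\le5}\|R_k\|_p\lesssim N^{-1/30}\lesssim2^{-j/10},\qquad\|R_6\|_p\lesssim\frac{\omega_j}{\varepsilon\sqrt N}\lesssim2^{-j/10}.$$

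The ideal reading at station $a$ is

$$Y_a(t)=\exp\Big(\mathrm i\lambda_j\sum_{a'\le a}\langle\theta_{a'}\varphi_q,\mu_t\rangle\Big),$$

and $|\sigma_a-Y_a|\le|y_{a-1}-Y_{a-1}|$. By Itô's formula, $\|Y_a(t)-Y_a(t-s)\|_p\lesssim\lambda_j(s+\sqrt{s/N})$. The integral of this bound against $\kappa e^{-\kappa s}\mathrm ds$ is $\lesssim\lambda_j\omega_j^{-2}\le2^{-4j/5}$.

Apply Lemma 4 with $\tau=t_0/(4M)$ to $a=1,\dots,2M$ in turn. Each station adds an error $\lesssim2^{-j/10}$. At every return station, therefore,

$$\|y^{(q,j)}(\mu_t)-e^{\mathrm i\lambda_j\alpha_q}\|_p\lesssim2^{-j/10}\qquad(t\ge t_0).\tag{22}$$

*Step 4: decoding.* Call level $j$ *bad* if the difference in (22) exceeds $1/3$ in modulus. Since $p=40$, this has probability $\lesssim2^{-4j}$.

Let $\xi_j=\lambda_j(\alpha_q-s_{j+1})$, so that $|\xi_J|\le1$. If $|\xi_j|\le1$ and level $j$ is not bad, then (19) gives

$$\lambda_j|\alpha_q-s_j|\le|\xi_j-\sin\xi_j|+\tfrac13\le\tfrac12 ,$$

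and hence $|\xi_{j-1}|\le1$ when $j\ge1$. If no level is bad, the final error is at most $\varepsilon$. If $j$ is the largest bad level, then $|\alpha_q-s_{j+1}|\le1/\lambda_j$, and the remaining corrections total at most $2/\lambda_j$. Thus

$$\|\hat\alpha_q-\alpha_q\|_2\le\varepsilon+3\varepsilon\sum_j2^j\,\mathbb P(j\text{ is bad})^{1/2}\le Cq^{C_1}\varepsilon,$$

where $C_1\ge0$ does not depend on $\ell$.

Choose $\ell=C_1+1$. The modes $q>N$ contribute at most $1/N$ to the squared norm. Projection onto $\mathcal P$ does not increase the distance to $\mu_t$, so $\mathbb E|\nu_a-\mu_t|_{-\ell}^2\le C\varepsilon^2$ for each $a\le M$. Definition 4 completes the proof. ∎

### B. Optimality of the rate

For the converse we allow many more controllers. In a *$\Delta$-local controller with memory*, $u_i(t)$ is any measurable function of $i$, of $t$, of a shared random seed independent of the noise, and of the record of agent $i$. This record contains the labels and positions of all agents within distance $\Delta$ of agent $i$, itself included, at all times up to $t$.

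A time-invariant law is *differentiable* if

$$F(x,\nu)-F(x,\mu)=\int_0^1\big\langle F'(x,\mu+s(\nu-\mu)),\,\nu-\mu\big\rangle\,\mathrm ds,$$

where $F'$ is continuous from $\mathcal S\times\mathcal P$ into $C^k(\mathcal S;\mathbb R^n)$ for every $k$. This holds for convolution with a smooth kernel, and for (8) with a static target.

**Theorem 4 (The rate cannot be improved).** *Fix $\Delta,\Lambda,\bar u>0$ and take $f=0$. Let $F$ be smooth, time-invariant, differentiable, and not $\Delta$-local. There are $c,T>0$ and a sequence of initial configurations with the following property. For each $t_0\in[0,T)$, all large $N$, and every $\Delta$-local controller with memory bounded by $\bar u$, some disturbance satisfying Assumption 2 gives*

$$\frac1{T-t_0}\int_{t_0}^T\frac1N\sum_i\mathbb E|u_i-F(x_i,\mu_t)|^2\,\mathrm dt\ge cN^{-2/3}.$$

*Proof.* We apply the two-hypothesis method of statistics [19] on successive short intervals.

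*Step 1: a distant push.* Since $F$ is not $\Delta$-local, some component of some $F'(x_0,\nu_0)$ is nonconstant outside the closed ball of radius $\Delta$ about $x_0$. Call this component $F_1'$. The complement of the ball is connected, so $\mathbf g=\nabla F_1'(x_0,\nu_0)(y_0)\ne0$ at some $y_0$ with $|y_0-x_0|>\Delta$. By continuity, we may assume that $\nu_0$ has full support.

Choose $r$ small, with $|y_0-x_0|>\Delta+4r$. Let $d_1=\zeta\mathbf g$, where $\zeta\ge0$ is a nonzero bump supported in $B_r(y_0)$ and $\|d_1\|_{C^{n+3}}\le\Lambda$. There are $c_1>0$ and a neighbourhood $\mathcal U$ of $\nu_0$ such that

$$\mu(B_r(x_0))\ge c_1,\qquad\langle\nabla F_1'(x,\mu)\cdot d_1,\mu\rangle\ge c_1\qquad\big(\mu\in\mathcal U,\ x\in B_r(x_0)\big).\tag{23}$$

Take $\mu_0\to\nu_0$. By (17), if $T$ is small and $N$ is large, then $\mathbb P(\mu_t\in\mathcal U)\ge1/2$ for all $t\le T$.

Let $\tau=c_0N^{-1/3}$. On consecutive intervals of length $\tau$ in $[t_0,T]$, set $d=\pm d_1$ with independent fair signs, and set $d=0$ elsewhere. Fix one such interval $[t,t+\tau]$. Condition on the seed and on the whole past, and suppose that $\mu_t\in\mathcal U$. Let $\mathbb P_\pm$ be the conditional laws for the two signs, and put

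$$e_\pm^2=\frac1{N\tau}\,\mathbb E_\pm\int_t^{t+\tau}\sum_i|u_i-F(x_i,\mu_s)|^2\,\mathrm ds .$$

We claim that $\max(e_+,e_-)>\eta\tau$, for suitable small constants $c_0,\eta\in(0,1)$. Suppose that this fails.

*Step 2: the agents near $x_0$ cannot learn the sign.* By Itô's formula,

$$\mathbb E_\pm|\mu_s-\mu_t|_{-4}^2\le C(\tau^2+\tau/N)\le C\tau^2\qquad(t\le s\le t+\tau).\tag{24}$$

Let $I_0\subset I$ be the sets of agents that lie in $B_r(x_0)$ and in $B_{\Delta+2r}(x_0)$ at time $t$. With overwhelming probability, every agent moves less than $r/2$ during the interval. In that case the agents of $I$ avoid the support of $d_1$, and the agents of $I_0$ see only members of $I$.

Let $\mathbb Q$ be the law of independent diffusions, indexed by $I$ and started at the $x_i(t)$, with the frozen drift $F(\cdot,\mu_t)$. Let $\mathbb P_\pm^I$ be the law of the true paths of these agents. Change the drifts of the agents in $I$ by Girsanov's theorem, and then take marginals. Using (24), the relative entropy satisfies

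$$\mathrm{KL}(\mathbb P_\pm^I\,\|\,\mathbb Q)\le\frac1{4D}\mathbb E_\pm\int_t^{t+\tau}\sum_{i\in I}|u_i\pm d_1(x_i)-F(x_i,\mu_t)|^2\,\mathrm ds\le CN\tau^3+o(1).$$

We fix $c_0$ so small that, by Pinsker's inequality, $\mathbb P_+^I$ and $\mathbb P_-^I$ are within total variation $1/3$.

*Step 3: accurate inputs would reveal the sign.* Define distributions $\mathcal A$ and $\mathcal A'$ by

$$\langle\varphi,\mathcal A\rangle=\langle D\nabla^2\varphi+\nabla\varphi\cdot F(\cdot,\mu_t),\mu_t\rangle,\qquad\langle\varphi,\mathcal A'\rangle=\langle\nabla\varphi\cdot d_1,\mu_t\rangle .$$

The displacements of the agents are $O(\sqrt\tau)$ in $\|\cdot\|_2$, and $e_\pm\le\tau$. Itô's formula and (24) therefore give

$$\big\|\langle\varphi,\mu_s-\mu_t-(s-t)(\mathcal A\pm\mathcal A')\rangle\big\|_2\le C\|\varphi\|_{C^3}\big(\tau^{3/2}+\sqrt{\tau/N}\big).$$

Summing over the $\varphi_q$ shows that the remainder is $o(\tau)$ in $|\cdot|_{-4}$, in mean square. By (24) and the uniform continuity of $F'$,

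$$F_1(x_i(s),\mu_s)-F_1(x_i(s),\mu_t)=(s-t)\big\langle F_1'(x_i(t),\mu_t),\mathcal A\pm\mathcal A'\big\rangle+o(\tau)$$

in mean, uniformly in $i$ and $s$.

Let $u_{i,1}$ be the corresponding component of $u_i$, and consider the statistic

$$S=\frac1{\tau|I_0|}\sum_{i\in I_0}\int_t^{t+\tau}\big[u_{i,1}(s)-F_1(x_i(s),\mu_t)\big]\,\mathrm ds .$$

By (23), there are numbers $\beta$ and $\beta'\ge c_1$, determined by the past, such that

$$\mathbb E_\pm\big|S-\tfrac\tau2(\beta\pm\beta')\big|\le\eta\tau/c_1+o(\tau).$$

If $\eta$ is small, comparing $S$ with $\tau\beta/2$ identifies the sign with error probability at most $1/5$ under each hypothesis.

Outside an event of probability $o(1)$, $S$ is unchanged if the inputs are recomputed after deleting the agents outside $I$ from the records on $(t,t+\tau]$. The recomputed statistic depends only on the paths of $I$. Hence $\mathbb P_+^I$ and $\mathbb P_-^I$ are at total variation at least $3/5-o(1)$. This contradicts Step 2 and proves the claim.

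*Step 4: averaging.* Averaged over the signs and the past, the mean square error on each interval is at least $\eta^2\tau^2/4$. For large $N$ the intervals cover at least half of $[t_0,T]$. Some deterministic sequence of signs therefore gives the stated bound, with $c=\eta^2c_0^2/8$. ∎

## VII. Conclusions

For noisy swarms, limited sensing does not restrict the macroscopic design, provided that the radius exceeds $N^{-1/(n+2)}$ by a power of $N$. Any bounded, uniformly continuous density feedback can then be executed by memoryless agents, with vanishing additional speed and without knowledge of the true kernel or of the disturbance. The exponent is sharp for static laws when every agent must be accurate. At a fixed radius, and under the smoothness assumptions of Section VI, the unavoidable input error has order $N^{-1/3}$ in every dimension.

These results are asymptotic. They rely on exact position measurements in a common frame and on a known $D>0$, and our constants are too large to say anything about small swarms. We have not determined whether the critical radius changes when the agents have memory, or when only most of them must be accurate. The noise-free case also remains open.
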